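\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qh}{\hat{\mathcal{Q}}^{(n)}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\trace}{\operatorname{trace}}

\title{Consistency of Kernel Feature Selection via \\ Ridge Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Stern, Wainwright and Jordan that feature selection by conditional covariance minimization is consistent. Completing a square places the empirical criterion between two explicit quadratic expressions. We evaluate one at a fixed predictor and the other at the population residuals, and finish with a variance calculation and the scalar law of large numbers. The proof works under the stated conditions $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$ on the regularization parameter, whereas the estimate in the original proof needs $\sqrt n\,\varepsilon_n\to\infty$.
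\end{abstract}

\section{Introduction}

A basic requirement on a feature selection method is that, given enough data, it returns a best subset of the features. Chen, Stern, Wainwright and Jordan~\cite[Theorem~5]{chen} state such a guarantee for conditional covariance minimization (CCM), which scores each subset by the regularized trace of an empirical conditional covariance operator. Their theorem allows any regularization sequence with $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$.

Two lines of earlier work bear on this result. The first studies covariance operators. Fukumizu et al.~\cite{fbj} introduced the criterion for dimension reduction and proved consistency in that setting. Park et al.~\cite{park23,park25} adapted it to compositional data, and Ruan et al.~\cite{ruan} analyzed the stationary points of a continuous relaxation. The proof in~\cite{chen} follows~\cite{fbj}. It passes through a regularized population operator, quotes a perturbation bound for its empirical version, and applies the central limit theorem in Hilbert--Schmidt norm. The resulting error bound is $O_p(1/(\sqrt n\,\varepsilon_n))$, so it leaves out part of the stated range, for example $\varepsilon_n=n^{-2/3}$.

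The second line studies ridge regression, where the scale $1/(n\varepsilon_n)$ is familiar. It appears in the leave-one-out bounds of Zhang~\cite{zhang}; see also Mourtada and Rosasco~\cite{mr}. Closest to our needs is an identity of Zhdanov and Kalnishkan~\cite{zk}, which writes the optimal ridge objective as a weighted sum of the errors of $n$ successively refitted predictors. For a bounded kernel and an uncentered criterion, taking expectations in their identity gives a lower bound at this scale.

In this paper, we prove the consistency theorem without estimating any operator or analyzing the risk of any fitted predictor. Our one algebraic tool is the classical duality of ridge regression~\cite{sgv}, which we reprove in a few lines; the reading of the criterion as a ridge objective is already in~\cite[Section~2.3]{fbj}. The key step is to use the population residuals as the dual variable. They are orthogonal to every function in the model, so all off-diagonal terms of the resulting kernel sum have mean zero. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

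\section{Formulating feature selection}

We observe i.i.d.\ copies $(x_i,y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with $X\in\R^d$ and $Y\in\R$, and we may keep at most $m$ features. For $\T\subseteq\{1,\dots,d\}$, let $x^\T$ be $x$ with its coordinates outside $\T$ set to zero. A measurable positive definite kernel $k_1$ gives kernels $k_\T(x,\tilde x)=k_1(x^\T,\tilde x^\T)$, whose reproducing kernel Hilbert spaces (RKHSs) we denote by $H_\T$. As in~\cite{fbj}, these are taken to be separable. Functions in $H_\T$ depend only on the selected features $X_\T$. We keep the moment assumptions of~\cite{chen},
\begin{equation}\label{eq:moments}
\E[Y^2]<\infty\qquad\text{and}\qquad \E[k_\T(X,X)]<\infty .
\end{equation}
Since $f(x)^2\le\|f\|^2k_\T(x,x)$, every $f\in H_\T$ is square-integrable.

\subsection{The population criterion}

With $\F_\T=H_\T+\R$, the score of a subset is its best prediction error,
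\begin{equation}\label{eq:pop}
\Q(\T)=\inf_{g\in\F_\T}\E(Y-g(X))^2=\inf_{f\in H_\T}\var(Y-f(X)).
\end{equation}
The collection of optimal subsets is $A=\operatorname{argmin}_{|\T|\le m}\Q(\T)$.

\subsection{The empirical criterion}

Let $C=I_n-\frac1n\one\one^\top$. Write $\by=C(y_1,\dots,y_n)^\top$ for the centered responses and $G_\T=C\,[k_\T(x_i,x_j)]_{i,j}\,C$ for the centered kernel matrix. Given $\varepsilon_n>0$, CCM returns any
\begin{equation}\label{eq:emp}
\hat T^{(n)}\in\operatorname*{argmin}_{|\T|\le m}\Qh(\T),
\qquad\text{where}\qquad
\Qh(\T)=\by^\top(G_\T+n\varepsilon_nI_n)^{-1}\by .
\end{equation}

\section{Conditional covariance operator}

The method owes its name to the identity $\Q(\T)=\trace(\Sigma_{YY|X_\T})$. Our proof works directly with~\eqref{eq:pop}. To confirm that the two descriptions of $A$ agree, we recall the calculation of~\cite[Proposition~2]{fbj}.

Let $\Sigma$ be the operator on $H_\T$ with $\langle f,\Sigma\tilde f\rangle=\cov(f(X),\tilde f(X))$. The conditional covariance operator is defined through Baker's factorization~\cite{baker}. For the linear kernel on a real response, that factorization says there is a unique $v$ in the closure of the range of $\Sigma$ with $\cov(Y,f(X))=\langle v,\Sigma^{1/2}f\rangle$ for all $f\in H_\T$. The operator $\Sigma_{YY|X_\T}$ is then multiplication by $\var(Y)-\|v\|^2$ on a one-dimensional space. Consequently
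\[
\var(Y-f(X))=\trace(\Sigma_{YY|X_\T})+\|v-\Sigma^{1/2}f\|^2 ,
\]
and the last term has infimum zero over $f$.

\section{Proposed argument}

In this section, we state the two-sided bound and the theorem that follows from it. Fix $\T$ and drop it from the notation. Put $\phi_i=k(\cdot,x_i)$ and $\bar\phi=\frac1n\sum_i\phi_i$, and let $S:H\to\R^n$ send a function to its centered sample values. Then
\begin{equation}\label{eq:S}
(Sf)_i=\langle f,\phi_i-\bar\phi\rangle,\qquad
S^*u=\sum_iu_i\phi_i-\Big(\sum_iu_i\Big)\bar\phi,\qquad
SS^*=G .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the RKHS norm. Ridge duality takes the following form.

\begin{lemma}\label{lem:dual}
For every $\lambda>0$, $u\in\R^n$ and $f\in H$,
\begin{equation}\label{eq:dual}
2u^\top\by-|u|^2-\frac{\|S^*u\|^2}{\lambda}
\;\le\;\lambda\,\by^\top(G+\lambda I_n)^{-1}\by
\;\le\;|\by-Sf|^2+\lambda\|f\|^2 .
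\end{equation}
\end{lemma}

After setting $\lambda=n\varepsilon_n$ and dividing by $n$, the middle term is $\varepsilon_n\Qh$. On the right we insert a near-minimizer of~\eqref{eq:pop}, which costs a penalty of order $\varepsilon_n$. On the left we insert the residuals of~\eqref{eq:pop}, which cost a penalty of order $1/(n\varepsilon_n)$. Each condition on $\varepsilon_n$ thus takes care of one side.

\begin{theorem}[Feature selection consistency]\label{thm:main}
Suppose that each $\T$ with $|\T|\le m$ satisfies~\eqref{eq:moments} and at least one of the following:
\begin{itemize}
\item[(a)] the random variable $k_\T(X,X)$ is bounded;
\item[(b)] $\F_\T$ is dense in $L^2(P_{X_\T})$;
\item[(c)] $H_\T$ is finite-dimensional.
\end{itemize}
If $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, then $\varepsilon_n\Qh(\T)\to\Q(\T)$ in probability for each such $\T$, and
\[
P(\hat T^{(n)}\in A)\to1 .
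\]
\end{theorem}

Both results are proved in the appendix. The proof is unchanged under the constraint $|\T|=m$. It also covers multi-class problems with one-hot responses, where both criteria are finite sums of their scalar versions over the coordinates of $Y$.

\section{Scope of the assumptions}

Theorem~5 of~\cite{chen} does not list hypotheses on the kernel, so we have included every setting that paper discusses. Its theory is developed for bounded characteristic kernels, such as the Gaussian and Laplacian kernels. These fall under~(a), which does not need the characteristic property. Case~(b) is the density condition of its Section~3, and case~(c) contains the linear and polynomial kernels. None of the cases requires permutation invariance or more than two moments of $Y$.

One might try to read the theorem as a claim about all kernels satisfying~\eqref{eq:moments}. That reading is false, so some further hypothesis is unavoidable.

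\begin{proposition}\label{prop:counter}
For $d=2$, $m=1$ and $\varepsilon_n=n^{-1/4}$, there are a permutation-invariant kernel and a distribution with binary response such that~\eqref{eq:moments} holds for every $\T$, yet $P(\hat T^{(n)}\in A)\to0$.
\end{proposition}

The construction is in Appendix~\ref{app:counter}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We derived the consistency of CCM from two substitutions into the duality inequality for ridge regression. A fixed predictor bounds the criterion from above, and the population residual bounds it from below. This replaces the operator perturbation argument and reaches the whole range $\varepsilon_n\to0$, $n\varepsilon_n\to\infty$.

\appendix

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:lemma}

The right side of~\eqref{eq:dual} minus the left side equals
\[
|\by-Sf-u|^2+\lambda\,\|f-S^*u/\lambda\|^2\;\ge\;0 .
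\]
Let $\alpha=(G+\lambda I_n)^{-1}\by$. Both squares vanish at $u_0=\lambda\alpha$ and $f_0=S^*\alpha$, where the two sides share the value $\lambda^2|\alpha|^2+\lambda\alpha^\top G\alpha=\lambda\alpha^\top\by$. This is the middle term of~\eqref{eq:dual}. The pairs $(u,f_0)$ and $(u_0,f)$ now give the two inequalities. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

Fix $\T$. We use Lemma~\ref{lem:dual} with $\lambda=n\varepsilon_n$, divided by $n$.

\paragraph{Upper bound.}
For fixed $f\in H$, the quantity $|\by-Sf|^2/n$ is the sample variance of $Y-f(X)$. Since $\varepsilon_n\|f\|^2\to0$, the law of large numbers gives
\begin{equation}\label{eq:upper}
\varepsilon_n\Qh\le\var(Y-f(X))+o_p(1).
\end{equation}
By~\eqref{eq:pop}, we can choose $f$ to make this variance arbitrarily close to $\Q$.

\paragraph{Lower bound.}
Let $U=U(X,Y)$ be square-integrable with
\begin{equation}\label{eq:U}
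\E[Ug(X)]=0\ \text{ for all }g\in\F,\qquad\text{and}\qquad\E[U^2k(X,X)]<\infty ,
\end{equation}
and take $u_i=U(x_i,y_i)$. The functions $k(\cdot,x_j)$ and $1$ lie in $\F$. For $i\ne j$, conditioning on the $j$th sample therefore gives $\E[u_iu_jk(x_i,x_j)]=\E[u_iu_j]=0$. (The first product is integrable because $|k(x_i,x_j)|\le\|\phi_i\|\|\phi_j\|$.) Hence
\[
\E\Big\|\sum_iu_i\phi_i\Big\|^2=n\,\E[U^2k(X,X)],\qquad
\E\Big(\sum_iu_i\Big)^2=n\,\E[U^2].
\]
Also $\E\|\bar\phi\|^2\le\E[k(X,X)]$ by convexity, so~\eqref{eq:S} gives $\|S^*u\|^2=O_p(n)$. The penalty $\|S^*u\|^2/(n^2\varepsilon_n)$ is thus $O_p(1/(n\varepsilon_n))=o_p(1)$. Applying the law of large numbers to the other two terms, and using $\E[U]=0$, we obtain
\begin{equation}\label{eq:lower}
\varepsilon_n\Qh\ge2\,\E[UY]-\E[U^2]-o_p(1).
\end{equation}

Let $R$ be $Y$ minus its orthogonal projection onto the $L^2$-closure of $\{g(X):g\in\F\}$. Then $R$ is orthogonal to every such $g(X)$, and $\E[RY]=\E[R^2]=\Q$. In case~(a), the choice $U=R$ satisfies~\eqref{eq:U}, and~\eqref{eq:lower} reads $\varepsilon_n\Qh\ge\Q-o_p(1)$. Together with~\eqref{eq:upper}, this shows that $\varepsilon_n\Qh\to\Q$ in probability.

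\paragraph{Selection.}
There are finitely many subsets, so for some $\Delta>0$ every candidate outside $A$ has $\Q$-value at least $\Delta$ above the minimum. With probability tending to one, $|\varepsilon_n\Qh(\T)-\Q(\T)|<\Delta/2$ for all candidates at once. On that event every minimizer of $\Qh$ belongs to $A$. This completes the proof for bounded kernels.

\paragraph{Unbounded kernels.}
Only the choice of $U$ changes. Let $B=\{k(X,X)\le M\}$, and let $U$ be $\one_BY$ minus its projection onto the closure of $\{\one_Bg(X):g\in\F\}$. Since $U$ vanishes off $B$, it satisfies~\eqref{eq:U}, and
\[
\E[UY]=\E[U^2]=\Q_M:=\inf_{g\in\F}\E[\one_B(Y-g(X))^2].
\]
By~\eqref{eq:lower}, it suffices to show that $\liminf_{M\to\infty}\Q_M\ge\Q$.

In case~(b), the event $B$ is determined by $X_\T$, so $\Q_M\ge\E[\one_B(Y-\E[Y|X_\T])^2]$. This lower bound increases to $\E(Y-\E[Y|X_\T])^2$, which equals $\Q$ by density.

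In case~(c), let $e_1,\dots,e_p$ be an orthonormal basis of the span of $Y$ and $\{g(X):g\in\F\}$ in $L^2$. By Cauchy--Schwarz, each $Z$ in this span satisfies $Z^2\le\E[Z^2]\sum_je_j^2$ almost surely. So $\E[\one_BZ^2]\ge(1-\delta_M)\E[Z^2]$, where $\delta_M=\E[\one_{B^c}\sum_je_j^2]\to0$. Taking $Z=Y-g(X)$ gives $\Q_M\ge(1-\delta_M)\Q$ for large $M$. \qed

\paragraph{Remark.}
The central limit argument of~\cite{chen} applies when $\E[k(X,X)^2]<\infty$, $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. The choice $U=R$ covers that situation too, without (a)--(c). Split the mean-zero vector $R\,k(\cdot,X)$ according to whether $k(X,X)\le\sqrt n$, and center both parts. Bounding the first sum by its variance and the second by the triangle inequality gives
\[
\E\Big\|\sum_iu_i\phi_i\Big\|\le n^{3/4}\Q^{1/2}+2n^{3/4}\,\E[|R|\,k(X,X)]=O(n^{3/4}).
\]
The penalty is then $O_p(1/(\sqrt n\,\varepsilon_n))=o_p(1)$, and the rest of the proof is the same.

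\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $P(X_1=j)=p_j=2^{-j-1}$ for $j=0,1,2,\dots$, and let $Y=\one\{X_1=1\}$. For $j\ge2$ define
\[
f_j(s)=j^{-2}\big(\one\{s=1\}+j\,p_j^{-1/2}\,\one\{s=j\}\big),
\qquad h(s,t)=\sum_{j\ge2}f_j(s)f_j(t),
\]
and take $k_1((s,t),(\tilde s,\tilde t))=h(s,\tilde s)+h(t,\tilde t)$. Since $h(0,0)=0$, each single feature has kernel $h$. Moreover
\[
\E[h(X_1,X_1)]=\sum_{j\ge2}\E[f_j(X_1)^2]=\sum_{j\ge2}j^{-4}(p_1+j^2)<\infty .
\]
The RKHS of $h$ consists of the sums $\sum_j\theta_jf_j$ with $\theta\in\ell^2$. Such a sum has norm at most $\|\theta\|_{\ell^2}$, and it converges in $L^2(P_{X_1})$ by the last display.

Let $W=w(X_1)$, where $w(1)=1/p_1$, $w(j)=-1/(j\sqrt{p_j})$ for $j\ge2$, and $w(0)$ is chosen so that $\E[W]=0$. Then $4\le\E[W^2]<\infty$, $\E[WY]=1$, and $\E[Wf_j(X_1)]=0$ for all $j\ge2$. Thus $\E[W(Y-g(X))]=1$ for all $g\in\F_{\{1\}}$, and Cauchy--Schwarz gives
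\[
\Q(\emptyset)\ge\Q(\{1\})\ge1/\E[W^2]=:2\eta .
\]
Let $X_2\in\{0,1\}$ be $Y$ flipped independently with probability $\eta$. Then~\eqref{eq:moments} holds for every $\T$. Since $X_2=4f_2(X_2)$, we have $0<\E[\var(Y|X_2)]\le\Q(\{2\})\le\eta$. Hence $A=\{\{2\}\}$.

Now take $j=\lceil2\log_2n\rceil$. With probability at least $1-np_j\ge1-1/n$, no sample has first coordinate $j$. On that event the function $j^2f_j$, of norm at most $j^2$, reproduces every response from the first feature. Lemma~\ref{lem:dual} then gives $\varepsilon_n\Qh(\{1\})\le n^{-1/4}j^4\to0$. The subset $\{2\}$ satisfies~(a), so Appendix~\ref{app:theorem} gives $\varepsilon_n\Qh(\{2\})\to\Q(\{2\})>0$ in probability. It follows that $P(\hat T^{(n)}=\{2\})\to0$. \qed

\end{document}
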